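\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\cP{\mathcal{P}}
\def\cD{\mathcal{D}}
\def\bP{\bar{P}}
\def\bQ{\bar{Q}}
\def\eps{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Hessians of Distances and Ulam's Problem on Isometric Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Problem 77(b) of the Scottish Book, Ulam asked whether two metric spaces with
isometric squares must be isometric. The known counterexample is incomplete, and
the known positive results concern special classes such as finite spaces. We show
that the answer is yes for all compact spaces, and more generally for complete
spaces that are bounded, locally compact or homogeneous. For complete spaces in
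general it is no, even among separable CAT(0) spaces. Both answers rest on a de~Rham
theorem for arbitrary complete metric spaces: outside the Hilbert factor, any two
product decompositions have a common refinement. Its proof parallels the Hessian
method of Fourier PCA, with the logarithm of a Fourier transform corresponding to the squared
distance. Combining the two Hessians also gives unique prime factorization of metric
measure spaces under the Euclidean product.
\end{abstract}

\section{Introduction}

The product $A\times B$ of two metric spaces carries the metric
$\sqrt{d_A^2+d_B^2}$. Can the factors be recovered from the product? Three subsets
of the plane show what can happen. A square is a product of two segments in only one
way. The whole plane is a product in infinitely many ways, but the factors are always
lines. The rational plane $\mathbb{Q}^2$, cut along its diagonals, is also the square
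of $\sqrt2\,\mathbb{Q}$, so here even the isometry type of the factors is lost.

The first two examples are familiar from Independent Component Analysis (ICA): the
axes of a product distribution can be identified unless the distribution is Gaussian.
The Fourier PCA method of Goyal, Vempala and Xiao~\cite{GVX} finds them from second
derivatives of the logarithm of the Fourier transform. In this paper we apply that
idea to metric measure spaces, and give an analogous argument for metric spaces. We show that (a) in a complete space all failure of common
refinement comes from a Hilbert factor, (b) compact spaces, and many others, are
determined by their squares, and (c) some complete spaces are not, for a reason that
comes from ergodic theory.

We first review the problems and the earlier work, and then state our results.

\paragraph{Ulam's problem}
Ulam~\cite[Problem 77(b)]{Scottish} asked whether $A\times A\cong B\times B$ implies
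$A\cong B$, where $\cong$ denotes isometry. The example of $\mathbb{Q}$ and
$\sqrt2\,\mathbb{Q}$ is due to Fournier~\cite{Fournier}. It leaves the question open
for complete spaces and for compact spaces. The answer is positive for compact
subsets of Euclidean space, by work of Gruber~\cite{Gruber} and
Moszy\'nska~\cite{Mosz}, and for finite spaces, by work of Avgustinovich and
Fon-Der-Flaass~\cite{AF}. The introduction of~\cite{EM} surveys this history. We know
of no earlier answer for general compact spaces or for complete spaces.

\paragraph{De Rham decompositions}
De Rham~\cite{deRham} proved that a complete simply connected Riemannian manifold
splits uniquely into a Euclidean factor and irreducible factors. Foertsch and
Lytchak~\cite{FL} extended this to geodesic metric spaces of finite affine rank, which
answers Ulam's question in that class. For an arbitrary complete space, Foertsch,
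Lytchak and Soultanis~\cite{FLS} proved that there is a unique splitting into a Hilbert
space and a space with no line factor. Our decomposition theorem concerns the further
splittings of this second space. For the $\ell_1$ product, which has no rotations,
uniqueness was proved by Tardif~\cite{Tardif} for finite products of metric spaces and
by Evans and Molchanov~\cite{EM} for metric measure spaces.

\paragraph{Fourier PCA}
The logarithm of the Fourier transform of a product distribution is a sum over the
components. So its Hessians at all points are diagonal in the same basis, and
Gaussian components contribute only a constant. Goyal, Vempala and Xiao~\cite{GVX},
building on Yeredor~\cite{Yeredor}, turned this into efficient algorithms by comparing
derivatives at different points. Theis~\cite{Theis} and Gutch and Theis~\cite{GT} used
the same Hessians to prove uniqueness of independent components and subspaces in
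$\R^n$. We use the structural part of the method in Section~\ref{sec:mm}. No sampling is involved.

\subsection{Results}

We begin with the two answers to Ulam's question. A space is \emph{homogeneous} if its
isometry group is transitive.

\begin{theorem}[Uniqueness of roots]\label{thm:roots}
Let $A$ and $B$ be complete metric spaces with $A^n\cong B^n$ for some $n\ge1$. If $A$
is bounded, locally compact or homogeneous, then $A\cong B$.
\end{theorem}

This covers all compact spaces. It also covers real Banach spaces under $\ell_2$ sums.
Some hypothesis beyond completeness is necessary.

\begin{theorem}[Non-uniqueness of roots]\label{thm:counter}
There are complete separable metric spaces $A\not\cong B$ with
$A\times A\cong B\times B$. They can be chosen to be closed subsets of a Hilbert space.
Alternatively, they can be chosen to be CAT(0), and in particular geodesic.
\end{theorem}

Both theorems depend on a description of all splittings of a complete space. The terms
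are defined in Section~\ref{sec:prelim}.

\begin{theorem}[Decomposition]\label{thm:derham}
Let $X$ be a complete metric space.
\begin{enumerate}
\item $X=H\times Y$, where $H$ is a Hilbert space and $Y$ has no factor isometric to
$\R$. This splitting is unique, and every splitting of $X$ is the product of an
orthogonal splitting of $H$ and a splitting of $Y$.
\item Any two splittings of $Y$ have a common refinement. The splittings of $Y$ form a
complete Boolean algebra.
\item If $X$ is locally compact, then this algebra is atomic, and $Y$ is a restricted
product of irreducible spaces in exactly one way, up to the order of the factors.
\end{enumerate}
\end{theorem}

The unique splitting $H\times Y$ is the theorem of~\cite{FLS}. We derive it again
because we need a particular description of $H$. Parts 2 and 3 are the new statements.
Unlike~\cite{FL}, they need neither geodesics nor a bound on the dimension.

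Our last result is the Euclidean counterpart of the theorem of Evans and Molchanov. A
\emph{metric measure space} is a complete separable metric space with a Borel
probability measure of full support. Products carry the product measure, and
isomorphisms are measure-preserving isometries.

\begin{theorem}[Prime factorization]\label{thm:mm}
Every metric measure space is a restricted product of at most countably many
irreducible metric measure spaces. The factors are unique up to order and isomorphism.
\end{theorem}

\section{Preliminaries}\label{sec:prelim}

Metric spaces are nonempty, and isometries are surjective.

\paragraph{Products.}
A \emph{splitting} of $X$ is an isometry $X\to A\times B$, considered up to isometries
of $A$ and of $B$. A space with at least two points is \emph{irreducible} if every
splitting has a one-point factor. The \emph{restricted product} of pointed spaces
$(X_i,o_i)$ consists of the families $(x_i)$ with $\sum_i d(x_i,o_i)^2<\infty$, with
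the metric $(\sum_i d(x_i,y_i)^2)^{1/2}$.

\paragraph{The Hessian form.}
We use the classical construction behind Schoenberg's embedding
criterion~\cite{Schoenberg}, without asking for positivity. On finitely supported
functions $m:X\to\R$ of sum zero, consider the symmetric bilinear form
\[
\ip{m}{m'}=-\frac12\sum_{x,y}m(x)m'(y)\,d(x,y)^2 .
\]
Let $V=V(X)$ be the quotient by its radical, and write $x-y$ for the class of
$\delta_x-\delta_y$. The form on $V$ is nondegenerate, and in general indefinite. Its
values are the mixed second differences of $-d^2/2$:
\begin{equation}\label{eq:hessian}
\ip{x-y}{z-w}=\tfrac12\left(d(x,w)^2+d(y,z)^2-d(x,z)^2-d(y,w)^2\right).
\end{equation}
In particular $\ip{x-y}{x-y}=d(x,y)^2$. We fix a base point $o$ and identify $x$ with
$x-o$. Then $X$ is a spanning subset of $V$ that contains $0$.

These properties characterize $V$. If $V'$ is another nondegenerate space with them,
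then $m\mapsto\sum m(x)x$ maps onto $V'$ and preserves the forms by polarization, so
its kernel is the radical. It follows that every isometry of metric spaces extends to
an affine bijection whose linear part preserves the forms.

By \eqref{eq:hessian}, the function $\ip{v}{\cdot}$ is continuous on $X$ for every
$v\in V$. So convergence in $X$ implies \emph{weak} convergence in $V$, meaning
convergence of all pairings. Weak limits are unique by nondegeneracy.

\paragraph{Splittings and projections.}
For a linear map $P$ of $V$ write $\bP=1-P$. Let $\cP(X)$ be the set of self-adjoint
idempotents $P$ such that
\begin{equation}\label{eq:mix}
Px+\bP y=y+P(x-y)\in X\qquad\text{for all }x,y\in X .
\end{equation}
This condition does not depend on the base point. For $P\in\cP(X)$, the sets $PX$ and
$\bP X$ are mutually orthogonal subsets of $X$ with sum $X$, so $X=PX\times\bP X$.
Conversely, $V(A\times B)=V(A)\oplus V(B)$ by the characterization above, so every
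splitting comes from a unique $P\in\cP(X)$. We put
\[
d_P(x,y)^2=d(Px,Py)^2=\ip{P(x-y)}{x-y}\le d(x,y)^2 .
\]
By polarization, $d_P$ determines $P$.

If $P,Q\in\cP(X)$ commute, then two uses of \eqref{eq:mix} show that $PQ\in\cP(X)$.
Hence
\[
X=PQX\times P\bQ X\times\bP QX\times\bP\bQ X .
\]
This is what we mean by a \emph{common refinement}. We write $Q\le P$ if $PQ=QP=Q$.
The splittings of $PX$ correspond to the elements $Q\le P$ of $\cP(X)$.

\paragraph{Rademacher elements.}
Let $P$ be a nonzero element of a finite measure algebra with no atom below it.
Repeated halving gives $R_1,R_2,\ldots\le P$ that are independent events of
probability $1/2$ conditionally on $P$. We call them Rademacher elements. For every
integrable $f$ we have $\int_{R_k}f\to\frac12\int_Pf$.

\section{Method}\label{sec:method}

This section is motivation and is not used in the proofs. Let $x\in\R^n$ be a random
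vector with finite variance, and let $\psi(u)=\log\E e^{iu^Tx}$ near $0$. Up to sign,
the Hessian $\Sigma_u=D^2\psi(u)$ is the reweighted covariance matrix of Fourier PCA.
Suppose that $P$ is an orthogonal projection with $Px$ independent of $\bP x$. Then
$\Sigma_u$ commutes with $P$, the block $\Sigma_uP$ depends only on $Pu$, and the block
$\bP\Sigma_u$ depends only on $\bP u$.

If $Q$ is a second such projection, then $\Sigma_u$ commutes with the cross block
$PQ\bP$:
\[
(\Sigma_uP)\,Q\bP=PQ\,(\bP\Sigma_u).
\]
The left side depends only on $Pu$ and the right side only on $\bP u$, so both are
constant. Thus $\psi$ is exactly quadratic along the range of $PQ\bP$. The two
decompositions can disagree only in Gaussian directions.

In a metric space, the kernel $e^{-d(x,y)^2/2}$ multiplies over factors as the Fourier
transform does, and \eqref{eq:hessian} is the discrete Hessian of its logarithm. The
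role of a Gaussian direction is played by a vector $g\in V$ with $X+g=X$, along which
the squared distance is exactly quadratic:
\[
d(x+ng,y)^2=d(x,y)^2+2n\ip{x-y}{g}+n^2\ip gg\qquad(n\in\Z).
\]
We will show that the same cross block produces such vectors. They need not lie on
lines, as $\mathbb{Q}^2$ shows. In a complete space we obtain lines by applying integer
polynomials to the commutator of $P$ and $Q$. Section~\ref{sec:mm} returns to the
Fourier transform, now defined on $V$.

\section{Decomposition of complete metric spaces}

Throughout this section $X$ is complete.

\subsection{Translations}

Define
\[
G=G(X)=\{g\in V: X+g=X\},\qquad H=H(X)=\{g\in V:\ tg\in G\text{ for all }t\in\R\}.
\]
Then $G$ is an additive group, $H$ is a linear subspace, and $H\subseteq G\subseteq X$.
Let $G_\R$ be the real span of $G$.

\begin{lemma}\label{lem:G}
\begin{enumerate}
\item The form is positive definite on $G_\R$. With $|g|=\ip gg^{1/2}$, we have
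$|\ip xg|\le d(x,0)\,|g|$ for $x\in X$ and $g\in G_\R$.
\item $G$ is closed in $X$, and $H$ is a Hilbert space.
\item Every $P\in\cP(X)$ maps each of $G$, $G_\R$ and $H$ into itself. Moreover
$H(A\times B)=H(A)\oplus H(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $g\in G$ we have $\ip gg=d(g,0)^2\ge0$. Squaring
$d(x\pm g,0)\le|g|+d(x,0)$ gives the stated inequality. Both inequalities pass to
rational combinations of elements of $G$ by scaling, and to real combinations by
continuity in the coefficients. If $|g|=0$, then $g$ is orthogonal to $X$, so $g=0$.

Suppose that $g_k\in G$ converge to $g\in X$. For $x\in X$, the sequences $x\pm g_k$ are
Cauchy in $X$. Their limits equal their weak limits $x\pm g$, so $g\in G$. If all $g_k$
lie in $H$, then $tg_k$ is Cauchy in $G$ with weak limit $tg$, so $g\in H$.

If $X+g=X$, then $PX+Pg=PX$. Adding $\bP X$ gives $X+Pg=X$. Thus
$G(X)=G(PX)\oplus G(\bP X)$, and part 3 follows.
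\end{proof}

\subsection{The commutator of two splittings}

\begin{lemma}[Cross block]\label{lem:cross}
If $P,Q\in\cP(X)$ and $x\in X$, then $PQ\bP x\in G$.
\end{lemma}

\begin{proof}
Let $b=\bP x$, and let $a\in PX$ be arbitrary. Both $a$ and $a+b$ lie in $X$. Applying
\eqref{eq:mix} to this pair with $Q$ and with $\bQ$ shows that $a+Qb$ and $a+b-Qb$ lie
in $X$. Now apply $P$ and use $Pb=0$. This gives $a\pm PQb\in PX$. Hence
$PX+PQb=PX$, and so $X+PQb=X$.
\end{proof}

\begin{theorem}\label{thm:comm}
Let $P,Q\in\cP(X)$ and $C=PQ-QP$. Then $CV\subseteq H$.
\end{theorem}

\begin{proof}
Let $x\in X$ and $g=Cx$. Since $C=PQ\bP-\bP QP$, Lemma~\ref{lem:cross} gives $g\in G$.
Fix $t\in\R$. We must show that $tg\in G$.

By Lemma~\ref{lem:G}, $P$ and $Q$ induce orthogonal projections on the Hilbert
completion $\widehat G$ of $G_\R$. There $C$ is skew-adjoint. It is also the commutator
of $P-\frac12$ and $Q-\frac12$, so $\|C\|\le\frac12$. Hence $D=-C^2$ satisfies
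$0\le D\le\frac14$ on $\widehat G$.

The functional $\ip x\cdot$ is bounded on $G_\R$, so it is represented by some
$\hat x\in\widehat G$. For $e\in G_\R$,
\[
\ip ge=-\ip x{Ce}=-\ip{\hat x}{Ce}=\ip{C\hat x}e .
\]
Therefore $g=C\hat x$. Lemma~\ref{lem:poly} gives polynomials $p_k$ with integer
coefficients such that $\lambda\,(p_k(\lambda)-t)^2\to0$ uniformly on $[0,\frac14]$. By
the spectral theorem,
\[
|p_k(D)g-tg|^2=\ip{D\,(p_k(D)-t)^2\hat x}{\hat x}\longrightarrow0 .
\]
Each $p_k(D)g$ lies in $G$, because $G$ is a group preserved by $P$ and $Q$. Since $G$
is complete and $|\cdot|$ is a norm on $G_\R$, we get $tg\in G$.
\end{proof}

\subsection{Infinite products}

\begin{lemma}\label{lem:limits}
Every increasing net $(P_i)$ in $\cP(X)$ has a supremum $P\in\cP(X)$, and
$y+P_i(x-y)\to y+P(x-y)$ in $X$ for all $x,y\in X$. If $(R_j)$ is a family in $\cP(X)$
with $R_jR_l=0$ for $j\ne l$, and $P$ is the supremum of its finite sums, then $PX$ is
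the restricted product of the spaces $(R_jX,0)$.
\end{lemma}

\begin{proof}
Put $z_i=y+P_i(x-y)$. For $i\le j$ we have
$d(z_i,z_j)^2=d_{P_j}(x,y)^2-d_{P_i}(x,y)^2$. The numbers $d_{P_i}(x,y)$ increase and
are bounded, so $(z_i)$ converges in $X$. It follows that $P_iv$ has a weak limit $Pv$
for every $v\in V$. The map $P$ is linear and self-adjoint, and it satisfies
\eqref{eq:mix}. Taking weak limits gives first $P_jP=P_j$ and then $P^2=P$. In the same
way, $QP=P$ for every upper bound $Q$.

For the second statement, the first gives $d_P^2=\sum_jd_{R_j}^2$. So $x\mapsto(R_jx)$
preserves distances on $PX$. If $x_j\in R_jX$ and $\sum_j d(x_j,0)^2<\infty$, then the
finite sums of the $x_j$ form a Cauchy net in the closed set $PX$. Its limit has
coordinates $x_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:derham}}

\begin{proof}
\emph{Part 1.} By Lemma~\ref{lem:G} and the Riesz theorem, $V=H\oplus H^\perp$. Put
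$Y=X\cap H^\perp$. Since $X+H=X$, we have $X=H\times Y$, and $Y$ is complete. Part 3 of
Lemma~\ref{lem:G} gives $H(Y)=0$. It also shows that a space with a line factor has
$H\ne0$, and the converse is clear from $X=H\times Y$. So $Y$ has no line factor, and
in any splitting of the stated kind the Hilbert factor equals $H(X)$. Finally, every
$P\in\cP(X)$ preserves $H$, hence $H^\perp$, and so restricts to splittings of $H$ and
of $Y$.

\emph{Part 2.} Since $H(Y)=0$, Theorem~\ref{thm:comm} shows that all elements of
$\cP(Y)$ commute. They form a Boolean algebra, which is complete by
Lemma~\ref{lem:limits}.

\emph{Part 3.} Suppose that a nonzero $P\in\cP(Y)$ has no atom below it. Choose
$x\in PY\setminus\{0\}$ and put $\nu(R)=d(Rx,0)^2$ for $R\le P$. By
Lemma~\ref{lem:limits}, $\nu$ is a measure with a largest null element. Removing that
element from $P$ leaves an atomless measure algebra. Shrinking $P$ further, we can make
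$r^2=\nu(P)>0$ as small as we like. For Rademacher elements $R_k\le P$, the points
$R_kx$ lie within distance $r$ of $0$, and any two are at distance $r/\sqrt2$. This
contradicts local compactness.

So $\cP(Y)$ is atomic. By Lemma~\ref{lem:limits}, $Y$ is the restricted product of the
irreducible spaces $RY$, where $R$ runs over the atoms. In any such decomposition the
coordinate projections are atoms with supremum $1$, so they are all the atoms.
\end{proof}

\section{Uniqueness of roots}\label{sec:roots}

Ulam's question now becomes a question of division by $n$ in a Boolean algebra. The
only difficulty is that isometries between infinitely many factors need not assemble
to an isometry between their restricted products.

\begin{proof}[Proof of Theorem~\ref{thm:roots}]
Choose base points in $A$ and $B$. If $A$ is homogeneous, then so is $A^n$, and we may
assume that the isometry $A^n\to B^n$ preserves the diagonal base points. In that case
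we use only this property.

By part 1 of Theorem~\ref{thm:derham}, $H(A)^n\cong H(B)^n$ and $Y_A^n\cong Y_B^n$,
where $Y_A$ and $Y_B$ are the complementary factors. Comparing Hilbert dimensions gives
$H(A)\cong H(B)$. Boundedness, local compactness and the base point property all pass
to the complementary factors. So we may assume that $X=A^n=B^n$ has no line factor.

Let $P_1,\ldots,P_n$ and $Q_1,\ldots,Q_n$ be the coordinate projections of the two
decompositions. Let $\sigma$ and $\tau$ be the corresponding cyclic shifts, and let
$\Gamma$ be the group of isometries they generate. An isometry $\gamma$ with linear part
$L$ acts on the Boolean algebra $\cP(X)$ by $\gamma\cdot R=LRL^{-1}$. It induces an
isometry
\begin{equation}\label{eq:induced}
RX\to(\gamma\cdot R)X,\qquad x\mapsto(\gamma\cdot R)(\gamma x).
\end{equation}

\emph{The bounded and homogeneous cases.} Lemma~\ref{lem:division} gives countable
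partitions $P_1=\bigvee_kR_k$ and $Q_1=\bigvee_k\gamma_k\cdot R_k$ with
$\gamma_k\in\Gamma$. Let $f_k$ be the isometry \eqref{eq:induced} for $R_k$ and
$\gamma_k$. By Lemma~\ref{lem:limits} and Minkowski's inequality, the $f_k$ assemble to
an isometry from $P_1X\cong A$ to $Q_1X\cong B$, provided that
\begin{equation}\label{eq:cost}
\sum_kd(f_k(0),0)^2<\infty .
\end{equation}
In the homogeneous case $\Gamma$ fixes $0$, so every term vanishes. In the bounded case,
every finite sum of the mutually orthogonal vectors $f_k(0)$ lies in $X$, so the series
is at most $\mathrm{diam}(X)^2$.

\emph{The locally compact case.} Here $\cP(X)$ is atomic. Each $\sigma$-orbit of atoms
contains exactly one atom below each $P_i$, and likewise for $\tau$ and the $Q_i$. Form
the bipartite multigraph whose vertices are the $\sigma$-orbits and the $\tau$-orbits,
and whose edges are the atoms. It is $n$-regular. By K\H{o}nig's theorem~\cite{Konig},
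every $n$-regular bipartite multigraph, finite or infinite, has a perfect matching. Let
$R$ be the supremum of the atoms in such a matching. The $n$ elements
$\sigma^{1-i}\cdot(RP_i)$ partition $P_1$, so $RX\cong A$ by \eqref{eq:induced}. In the
same way $RX\cong B$.
\end{proof}

\section{Non-isometric spaces with isometric squares}

We now build spaces for which \eqref{eq:cost} cannot be arranged. The obstruction comes
from two reflections of a circle. Laczkovich~\cite{Lacz} used such reflections to
construct a $2$-regular bipartite graph with no measurable perfect matching.

\subsection{Construction}

Let $\T=\R/\Z$ with Lebesgue measure, and fix an irrational $\alpha$. We define a set
$K\supseteq\Z$ and metrics $d_\theta$ on it, for $\theta\in\T$, in either of two ways.
\begin{enumerate}
\item[(a)] (Perturbed lattice) $K=\Z$, and $d_\theta$ is the metric obtained by placing
$n$ at the point $n+\frac1{10}\sin2\pi(\theta+n\alpha)$ of $\R$.
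\item[(b)] (Comb) $K$ is the line $\R$ with a copy of $[0,1]$ attached by one end at each
integer. The metric $d_\theta$ is the path metric in which the line has its usual length
and the tooth at $n$ is scaled to length $2+\cos2\pi(\theta+n\alpha)$.
\end{enumerate}
Write $K_\theta=(K,d_\theta)$. These spaces are complete and separable, their metrics are
uniformly bi-Lipschitz equivalent, and $d_\theta$ is continuous in $\theta$. A
\emph{similarity} is a bijection that multiplies all distances by one positive constant.

\begin{lemma}\label{lem:fibers}
\begin{enumerate}
\item $K_\theta$ contains no product of two spaces that each have at least two points.
\item For $\eps=\pm1$ and $k\in\Z$, the map $n\mapsto k+\eps n$ extends to an isometry
$K_{\eps(\theta+k\alpha)}\to K_\theta$. As a map of $K$ it does not depend on $\theta$.
\item Every similarity $K_{\theta'}\to K_\theta$ is an isometry that acts on $\Z$ as
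$n\mapsto k+\eps n$, where $\theta'=\eps(\theta+k\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split four points of a tree into two pairs in the three possible ways. Of the three
resulting sums of distances, the largest two are equal. For a rectangle with sides
$a,b>0$ the sums are $2a$, $2b$ and $2\sqrt{a^2+b^2}$. This proves part 1. Part 2 holds
because the sine is odd and the cosine is even.

For part 3 in case (a), a similarity between subsets of $\R$ has the form
$s\mapsto\lambda s+c$. It is monotone, so it acts on the labels as $n\mapsto k+\eps n$.
Letting $n\to\infty$ gives $\lambda=\eps$. Put $\theta''=\eps(\theta+k\alpha)$. Then
$\sin2\pi(\theta'+t)-\sin2\pi(\theta''+t)$ is constant for $t\in\alpha\Z$, and hence for
all $t$. The constant is its mean, which is zero, so $\theta'=\theta''$.

In case (b), a similarity maps the set $\Z$ of branch points onto itself. So it has
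ratio $1$ and acts there as $n\mapsto k+\eps n$. It maps teeth to teeth, so
$\cos2\pi(\theta'+t)=\cos2\pi(\theta''+t)$ for $t\in\alpha\Z$. Again $\theta'=\theta''$.
\end{proof}

For measurable $E\subseteq\T$, let $X_E$ be the space of measurable maps $f:E\to K$ with
$\int_Ed_\theta(f(\theta),0)^2\,d\theta<\infty$, modulo null sets, with
\[
d(f,g)^2=\int_Ed_\theta(f(\theta),g(\theta))^2\,d\theta .
\]
The base point is the constant map $0$. This space is bi-Lipschitz equivalent to
$L^2(E,K_0)$, so it is complete and separable. In case (a) it is a closed subset of
$L^2(E,\R)$. In case (b) the pointwise midpoint $m$ of $f$ and $g$ is measurable. The
inequality
\[
d(h,m)^2\le\tfrac12d(h,f)^2+\tfrac12d(h,g)^2-\tfrac14d(f,g)^2
\]
holds in every tree, and hence in $X_E$ by integration. So $X_E$ is CAT(0).

Our two spaces correspond to two half circles:
\[
I=(0,\tfrac12),\qquad J=I-\tfrac\alpha2,\qquad A=X_I,\qquad B=X_J .
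\]

\subsection{Isometries act fiber by fiber}

Lenze~\cite{Lenze} proved a rigidity statement of the following kind for $L^2$ spaces
with values in a fixed Riemannian manifold. Here the fibers vary and are not manifolds.

\begin{lemma}\label{lem:rigid}
Let $E,F\subseteq\T$ be arcs with $X_E\cong X_F$. Then there are a measure-preserving
bijection $S$ between conull subsets of $E$ and $F$, and measurable functions
$\eps:E\to\{\pm1\}$ and $k:E\to\Z$, such that
\[
S\theta=\eps(\theta)\,(\theta+k(\theta)\alpha)\qquad\text{and}\qquad\int_Ek^2<\infty .
\]
\end{lemma}

\begin{proof}
For measurable $U\subseteq E$, let $P_U$ be the projection of the splitting
$X_E=X_U\times X_{E\setminus U}$. The proof has four steps.

\paragraph{Step 1.} \emph{Localization.}
Let $\Phi:X_E\to X_F$ be an isometry. Suppose that $S$ is a Borel bijection between
conull subsets of $E$ and $F$ that preserves null sets in both directions, and that
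\begin{equation}\label{eq:local}
d_{P_U}(f,g)=d_{P_{SU}}(\Phi f,\Phi g)\qquad\text{for all }U,f,g .
\end{equation}
We claim that $S$ has the required form, with $k=\Phi^{-1}(0)$.

Write $|SU|=\int_Uw$ with $w>0$. For each pair $f,g$, equation \eqref{eq:local} gives
\[
d_\theta(f(\theta),g(\theta))^2=w(\theta)\,d_{S\theta}\big((\Phi f)(S\theta),(\Phi g)(S\theta)\big)^2
\qquad\text{for almost every }\theta .
\]
Fix a countable dense subset of $K$ containing $\Z$. Let $\cD\subseteq X_E$ consist of
the constant maps with values in this set and the $\Phi$-preimages of such constant maps.
For almost every $\theta$, the rule $(\Phi f)(S\theta)\mapsto f(\theta)$, $f\in\cD$, is a
similarity between dense subsets of $K_{S\theta}$ and $K_\theta$. It extends to the whole
spaces by completeness. By Lemma~\ref{lem:fibers}, $w(\theta)=1$ and
$S\theta=\eps(\theta)(\theta+k(\theta)\alpha)$, where $k=\Phi^{-1}(0)$ and
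$k+\eps=\Phi^{-1}(1)$. These functions are measurable, and $k\in L^2$ because
$k\in X_E$.

\paragraph{Step 2.} \emph{$G(X_E)=0$.}
Translation by $g\in G(X_E)$ preserves all differences in $V$, so it satisfies
\eqref{eq:local} with $S$ the identity. By Step 1, $\theta=\eps(\theta+k\alpha)$ almost
everywhere, with $k=-g$. Outside a countable set of $\theta$, this forces $\eps=1$ and
$k=0$. Hence $g=0$.

\paragraph{Step 3.} \emph{Every $Q\in\cP(X_E)$ equals some $P_U$.}
By Step 2 and Theorem~\ref{thm:comm}, $Q$ commutes with every $P_U$. So
$\ip{P_Uv}v=\ip{P_UQv}{Qv}+\ip{P_U\bQ v}{\bQ v}$ for all $U$ and $v$. Taking $v=f-g$, we
get for almost every $\theta$
\begin{equation}\label{eq:fibersplit}
d_\theta(f(\theta),g(\theta))^2
=d_\theta\big((Qf)(\theta),(Qg)(\theta)\big)^2
+d_\theta\big((\bQ f)(\theta),(\bQ g)(\theta)\big)^2 .
\end{equation}
Let $\cD$ now be a countable dense subset of $X_E$ that is closed under
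$(f,g)\mapsto Qf+\bQ g$. For almost every $\theta$, equation \eqref{eq:fibersplit} shows
that $\{f(\theta):f\in\cD\}$ is isometric to the product of $\{(Qf)(\theta):f\in\cD\}$
and $\{(\bQ f)(\theta):f\in\cD\}$. By Lemma~\ref{lem:fibers}, one of these two sets is a
single point. Let $U$ be the measurable set of $\theta$ for which the second one is.
Integration gives $d_Q=d_{P_U}$ on $\cD$, and hence everywhere. So $Q=P_U$.

\paragraph{Step 4.} \emph{Conclusion.}
By Step 3, $\cP(X_E)$ and $\cP(X_F)$ are the Boolean algebras of measurable subsets of
$E$ and of $F$ modulo null sets. An isometry $\Phi$ induces an isomorphism between them
by conjugation. Every such isomorphism comes from a Borel bijection $S$ between conull
sets that preserves null sets in both directions~\cite[Section 15.C]{Kechris}. This $S$
satisfies \eqref{eq:local}, and Step 1 applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}

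\begin{proof}
Up to endpoints, the reflection $\theta\mapsto-\theta$ maps $I$ onto its complement, and
the reflection $\theta\mapsto-\theta-\alpha$ maps $J$ onto its complement. By
Lemma~\ref{lem:fibers}, they are covered by the fiber isometries $n\mapsto-n$ and
$n\mapsto1-n$. These move the base point by a bounded amount, so they preserve square
integrability. Hence $X_{\T\setminus I}\cong A$ and $X_{\T\setminus J}\cong B$, and
\[
A\times A\cong X_\T\cong B\times B .
\]

Suppose that $B\cong A$, and take $S:J\to I$, $\eps$ and $k$ from
Lemma~\ref{lem:rigid}. Extend $k$ to $\T$ by
\[
k(-\theta-\alpha)=1-k(\theta)\qquad(\theta\in J),
\]
and put $T\theta=\theta+k(\theta)\alpha$. For $\theta\in J$ we have
$T\theta=\eps(\theta)S\theta$ and $T(-\theta-\alpha)=-\eps(\theta)S\theta$. So $T$ maps
the pair $\{\theta,-\theta-\alpha\}$ onto the pair $\{S\theta,-S\theta\}$. Each of these
two families of pairs partitions a conull subset of $\T$, so $T$ is a bijection between
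conull sets. Since $k$ is integrable, Lemma~\ref{lem:index} says that $\int_\T k$ is an
integer. But
\[
\int_\T k=\int_J\big(k+(1-k)\big)=\tfrac12 .
\]
This contradiction shows that $A\not\cong B$.
\end{proof}

\section{Metric measure spaces}\label{sec:mm}

Let $(X,\mu)$ be a metric measure space, and let $x$ be a random point with law $\mu$.
Define its Fourier transform by
\[
\phi(u)=\E\,e^{i\ip ux},\qquad u\in V .
\]
It is continuous on finite-dimensional subspaces, and along $H$ by Lemma~\ref{lem:G}. If
$(z_k)$ is dense in $X$, then the functions $\ip{z_k}\cdot$ separate points, so they
generate the Borel $\sigma$-algebra. The same holds in every factor. Therefore the
splittings of $(X,\mu)$ are the elements of
\[
\cP(X,\mu)=\{P\in\cP(X):\ \phi(u)=\phi(Pu)\phi(\bP u)\text{ for all }u\in V\}.
\]

\subsection{The Hessian of $\log\phi$}

We now carry out the argument of Section~\ref{sec:method} on $V$. There are no moment
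assumptions, and $\phi$ may vanish.

\begin{lemma}\label{lem:gauss}
Let $P,Q\in\cP(X,\mu)$ and $C=PQ-QP$, and let $W$ be the closure of $CV$ in $H$. Then the
component of $x$ in $W$ is Gaussian and independent of the component in $W^\perp$.
\end{lemma}

\begin{proof}
We have $PC=PQ\bP=C\bP$, $\bP C=-\bP QP$ and $QC=C\bQ$. So $CV$ is invariant under $P$
and $Q$, and $CV=PQ\bP V+\bP QPV$.

\paragraph{Step 1.} \emph{Local structure.}
Work near a point where $\phi\ne0$, in a finite-dimensional subspace that contains all
the vectors named below. Let $\psi$ be a continuous branch of $\log\phi$. It is the sum
of a function of $Pu$ and a function of $\bP u$. So, in the sense of distributions,
$\partial_{Pv}\partial_{\bP w}\psi=0$, and consequently
$\partial_{Pv}\partial_w\psi=\partial_v\partial_{Pw}\psi$. The same holds for $\bP$ and
$Q$. For $g=PQ\bP b$ and any $v,w$, these rules give
\[
\partial_w\partial_v\partial_g\psi
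=\partial_{Pw}\partial_v\partial_g\psi
=\partial_{Pw}\partial_{\bP QPv}\partial_b\psi=0 .
\]
Since $\psi$ is continuous, this is equivalent to the vanishing of small third
differences in the directions $w,v,g$. So it remains true on any smaller subspace
containing $w,v,g$. The same argument applies to $g\in\bP QPV$.

Thus for $g\in CV$ the derivative $\partial_g\psi$ is locally affine on every
finite-dimensional subspace containing $g$, away from the zeros of $\phi$. In particular
it exists classically and is linear in $g$. On finite-dimensional subspaces of $CV$, the
function $\psi$ is a quadratic polynomial near $0$. A Gaussian law is determined by its
Fourier transform near $0$, so the variables $\ip gx$, $g\in CV$, are jointly Gaussian.
By taking limits, so are those with $g\in W$.

\paragraph{Step 2.} \emph{Independence.}
For $g\in CV$ and $\phi(u)\ne0$, put
\[
c(u,g)=\partial_g\phi(u)/\phi(u)-i\,\E\ip gx .
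\]
Differentiate the identities $\phi(u+tPg)=\phi(Pu+tPg)\phi(\bP u)$ and
$\phi(Pu+tg)=\phi(Pu+tPg)\phi(t\bP g)$ at $t=0$. This gives $c(u,Pg)=c(Pu,g)$, and the
same holds for $\bP$ and $Q$. Hence
\begin{equation}\label{eq:c}
c(u,Cg)=c(\bP QPu,\,g)-c(PQ\bP u,\,g).
\end{equation}
Let $u\in W^\perp$ and $h=Cg$ with $g\in CV$. Since $C$ is skew-adjoint, $Cu=0$, and so
$\bP QPu=PQ\bP u=0$. By \eqref{eq:c}, $c(u+th,h)=c(th,h)$ whenever $\phi(u+th)\ne0$. Thus
the continuous function $t\mapsto\phi(u+th)/\phi(th)$ has derivative zero wherever it is
nonzero. It is therefore constant, and
\[
\phi(u+h)=\phi(u)\phi(h)\qquad(u\in W^\perp,\ h\in C^2V).
\]
It remains to see that $C^2V$ is dense in $W$. If $h\in W$ is orthogonal to $C^2V$, then
$|Ch|^2=-\ip h{C^2h}=0$. So $h$ is orthogonal to $CV$, and $h=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mm}}

\begin{proof}
\emph{The Gaussian factor.} Call $e\in H$ a \emph{Gaussian direction} if, for some
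$s\ge0$,
\begin{equation}\label{eq:gdir}
\phi(u+te)=\phi(u)\phi(te)\exp(-st\ip eu)\qquad\text{for all }u\in V,\ t\in\R .
\end{equation}
By considering $u\in\R e$ and $u\perp e$, we see that this holds exactly when $\ip ex$ is
Gaussian and independent of the component of $x$ in $e^\perp$. Let $N\subseteq H$ be the
closed span of the Gaussian directions. Repeated use of \eqref{eq:gdir} shows that the
component of $x$ in $N$ is Gaussian and independent of the rest. So $X=N\times X_0$ as
metric measure spaces, and $X_0$ has no nonzero Gaussian direction.

Every $P\in\cP(X,\mu)$ preserves $N$. Indeed, apply \eqref{eq:gdir} at $Pu$, cancel the
nonzero factor $\phi(t\bP e)$, and multiply by $\phi(\bP u)$. The result is
\eqref{eq:gdir} for $Pe$.

The covariance operator of a Gaussian measure on a separable Hilbert space is compact,
and an eigenbasis splits the space into independent Gaussian lines. This applies to $N$.
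It also shows that the space $W$ of Lemma~\ref{lem:gauss} is zero for any two splittings
of $X_0$. So the splittings of $X_0$, with its measure $\mu_0$, commute.

\emph{Atoms.} If $P$ and $Q$ commute, then $\phi$ factors over $PQ$, $P\bQ$, $\bP Q$ and
$\bP\bQ$. Hence $\cP(X_0,\mu_0)$ is a Boolean algebra. It is $\sigma$-complete by
Lemma~\ref{lem:limits}, since independence survives pointwise limits. For a dense
sequence $(z_k)$ in $X_0$ and small enough $c_k>0$, the formula
$\nu(P)=\sum_kc_kd(Pz_k,0)^2$ defines a strictly positive finite measure on it. So there
are at most countably many atoms.

Suppose that some $P\ne0$ has no atom below it, and take Rademacher elements $R_k\le P$.
For fixed $x,y\in X_0$, the measure $R\mapsto d_R(x,y)^2$ has a density with respect to
$\nu$. So both $d_{R_k}(x,y)^2$ and $d_{P-R_k}(x,y)^2$ tend to $\frac12d_P(x,y)^2$. Under
$\mu_0\otimes\mu_0$ these two variables are independent for each $k$. Thus $d_P$ is
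independent of itself, and so almost surely constant. It is continuous and vanishes on
the diagonal, and $\mu_0$ has full support. Hence $d_P=0$, a contradiction. By
Lemma~\ref{lem:limits}, $X_0$ is the restricted product of the irreducible factors given
by its atoms. This proves existence.

\emph{Uniqueness.} Let $(P_j)$ be the projections of any decomposition of $(X,\mu)$ into
irreducible factors. Since $P_jX=P_jN\times P_jX_0$, one of these two spaces is a point.
So either $P_j$ is an atom of $\cP(X_0,\mu_0)$, or $P_jX$ is an eigenline of the
covariance operator on $N$. The $P_j$ have supremum $1$, so all atoms occur and the lines
span $N$. The variances of the lines are then the eigenvalues of the covariance
operator, counted with multiplicity.
\end{proof}

\section{Technical lemmas}

The three lemmas below are known in substance, and we include proofs for completeness.
The first uses Kantorovich's device of rounding the coefficients of Bernstein
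polynomials.

\begin{lemma}\label{lem:poly}
For every $t\in\R$ there are $p_k\in\Z[\lambda]$ such that
$\lambda\,(p_k(\lambda)-t)^2\to0$ uniformly on $[0,\frac14]$.
\end{lemma}

\begin{proof}
Let $p_k(\lambda)=\sum_{j=0}^k\lfloor t\binom kj\rfloor\lambda^j(1-\lambda)^{k-j}$. On
$[0,\frac14]$ we have $\lambda/(1-\lambda)\le\frac13$, so
\[
|p_k(\lambda)-t|\le\sum_{j=0}^k\lambda^j(1-\lambda)^{k-j}\le\tfrac32(1-\lambda)^k .
\]
Finally, $\lambda(1-\lambda)^{2k}\le1/(2k+1)$.
\end{proof}

The second is a case of Tarski's division theorem for cardinal algebras~\cite{Tarski}.
Let a countable group $\Gamma$ act on a $\sigma$-complete Boolean algebra. Write
$a\sim b$ if there are countable partitions $a=\bigvee_ka_k$ and
$b=\bigvee_k\gamma_ka_k$ with $\gamma_k\in\Gamma$. This is an equivalence relation that
respects countable disjoint joins. It is implemented by the isomorphism
$z\mapsto\bigvee_k\gamma_k(z\wedge a_k)$ between the algebras below $a$ and below $b$,
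which sends each element to an equivalent one.

\begin{lemma}[Division]\label{lem:division}
Suppose that $1=a^1\vee\dots\vee a^n=b^1\vee\dots\vee b^n$ are partitions with
$a^i\sim a^1$ and $b^i\sim b^1$ for all $i$. Then $a^1\sim b^1$.
\end{lemma}

\begin{proof}
Enumerate $\Gamma$ as $\gamma_1,\gamma_2,\ldots$. At stage $k$, match by $\gamma_k$ the
largest unmatched part of $a^1$ that it sends into the unmatched part of $b^1$. Let
$r\le a^1$ and $s\le b^1$ be the parts that are never matched. Then $\gamma r\wedge s=0$
for all $\gamma$. Treating the invariant element $\bigvee_\gamma\gamma s$ and its
complement separately, and using symmetry, we may assume that $r=0$. Then $a^1\sim b$,
where $b=b^1\setminus s$.

Send $a^1$ onto $b$, and send each other $a^i$ into $b^i$. This gives an equivalence $h$
from $1$ onto an element disjoint from $s$. So the elements $h^k(s)$, $k\ge0$, are
pairwise disjoint. Let $e_{k,i}$ be the part of $s$ that $h^k$ sends below $a^i$. Since
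$\bigvee_ie_{k,i}=s$ for each $k$, there is a partition $s=s_1\vee\dots\vee s_n$ with
$s_i\le\limsup_ke_{k,i}$.

Let $s_{i,m,k}$ be the part of $s_i$ that lies in $e_{k,i}$ and in exactly $m$ of
$e_{0,i},\ldots,e_{k-1,i}$. For fixed $i$ and $m$, these elements partition $s_i$. Hence
the elements $\bigvee_kh^k(s_{i,m,k})$, $m\ge0$, are disjoint copies of $s_i$ below
$a^i$. Since $a^i\sim b$, the element $b$ also contains infinitely many disjoint copies
of $s_i$. Shifting them by one place gives $b\vee s_i\sim b$. Absorbing $s_1,\ldots,s_n$
in turn gives $b^1\sim b\sim a^1$.
\end{proof}

The third is the integrality of the index on an $L^1$ full group; see Le
Ma\^itre~\cite{LeMaitre}.

\begin{lemma}[Index]\label{lem:index}
Let $\alpha$ be irrational and let $k:\T\to\Z$ be integrable. If
$\theta\mapsto\theta+k(\theta)\alpha$ is a bijection between conull sets, then
$\int_\T k\in\Z$.
\end{lemma}

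\begin{proof}
For almost every $\theta$, the map $\pi_\theta(n)=n+k(\theta+n\alpha)$ is a permutation of
$\Z$. Put
\[
M(\theta)=\#\{n\le0:\pi_\theta(n)>0\}-\#\{n>0:\pi_\theta(n)\le0\}.
\]
The two counts have integrals $\sum_{n\le0}|\{k>-n\}|=\int k^+$ and
$\sum_{n>0}|\{k\le-n\}|=\int k^-$. So $M$ is an integer almost everywhere, and
$\int M=\int k$. Since $\pi_{\theta+\alpha}(n)=\pi_\theta(n+1)-1$,
\[
M(\theta)-M(\theta+\alpha)=\sum_n\big(\mathbf 1[\pi_\theta(n)=1]-\mathbf 1[n=1]\big)=0 .
\]
Irrational rotations are ergodic, so $M$ is constant almost everywhere.
\end{proof}

\section{Conclusion}

Two questions remain. (1) The spaces of Theorem~\ref{thm:counter} satisfy
$A^n\cong B^n$ for every even $n$. Are there non-isometric complete spaces with isometric
cubes? (2) Fourier PCA tolerates errors in its input, while our results concern exact
products. Is there a quantitative form of Theorem~\ref{thm:derham}, with explicit bounds,
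for a space that is close to two products in the Gromov--Hausdorff distance?

\end{document}
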